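\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Inst}{\mathrm{Inst}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\mass}{\mathrm{mass}}

\title{The Price of Stability in Clustering\\ and in Multiclass Semi-Supervised Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many clusters a clustering algorithm needs in order to be both accurate and stable under resampling. On the unit ball of $\R^d$, any algorithm that approaches the optimal $k$-means risk, and whose instability stays below an absolute constant, must use $\Omega(dk)$ clusters, whatever its sample size. Conversely, for any fixed excess risk, a deterministic algorithm with the bounded difference property succeeds with $O(dk\log^3(dk))$ clusters on every distribution. The lower bound is topological and holds for data that are intrinsically one-dimensional. In semi-supervised learning with $K$ classes, it shows that a stable algorithm needs $\Omega(dK/\kappa)$ clusters to ensure that $\kappa\ge2$ predominant classes per cluster account for half of the data. We exhibit a Gaussian model in which clustering the unlabeled data lowers the number of labels from $\Omega(dK)$ to $O(K\log K)$, and in which every stable clustering algorithm loses this gain.
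\end{abstract}

\section{Introduction}

A standard way of learning from partially labeled data is to cluster first and to label afterwards. The learner receives $n$ examples from a distribution $\D$ over $\R^d\times\{1,\dots,K\}$ and $u\gg n$ observations from its marginal. It partitions the input space into $G$ clusters using the unlabeled observations, and uses the labels to find which classes occur in each cluster. The hope is that the number of labels will then depend on $G$ and not on the dimension $d$.

\citet{MAH18} developed a multiclass theory of this approach. They allow $\kappa$ predominant classes in each cluster, and they require the clustering algorithm to be stable in the minimal matching distance, uniformly over distributions. When such an algorithm finds $G=O(K)$ suitable clusters with $\kappa=O(1)$, the labeled part of their bound is $\tilde O(\sqrt{K/n})$. This leaves open whether a stable algorithm can be relied on to find so few clusters when they exist. The question also matters outside semi-supervised learning, since stability is a common criterion for validating a clustering and for choosing $G$ \citep{Lux10}. Exact minimizers of a clustering objective are unstable on symmetric distributions \citep{BLP06}. But an algorithm is free to break ties, regularize, aggregate several runs or return extra clusters, and that result does not limit what it can then achieve.

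Our main result is that stability costs a factor $d$ in the number of clusters, and no more up to logarithms. The lower bound applies to all algorithms and all sample sizes, and it needs only a constant level of stability. It rests on the impossibility of breaking the symmetry of all circles of $\R^d$ in a continuous way. The upper bound holds for all distributions on the unit ball. It comes from a strongly convex program whose solution has $\tilde O(dk)$ nonzero coordinates on every input.

Section~\ref{sec:frame} sets up the framework. Section~\ref{sec:theory} states the two bounds and derives their consequences for $k$-means and for semi-supervised learning. Section~\ref{sec:rel} compares them with earlier work. The tools and the full proofs are in the appendices.

\begin{table}[t]
\centering
\caption{Notations}
\begin{tabular}{ll}
\hline
$\BB$ & Closed unit ball of $\R^d$,\\
$K$, $\kappa$ & Number of classes, and of predominant classes per cluster,\\
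$G$, $k$ & Number of clusters of the algorithm, and of the $k$-means benchmark,\\
$n$, $u$ & Sizes of the labeled and unlabeled samples,\\
$\A_Z$ & Clustering returned by the algorithm $\A$ on the sample $Z$,\\
$\Delta_P$, $\Inst_u$ & Minimal matching distance and instability (Eq.~\ref{eq:inst}),\\
$\Cov_{\kappa,M}$ & Mass covered by $\kappa$ classes in each of $M$ clusters (Eq.~\ref{eq:cov}),\\
$W_P$, $W_k^\star$ & $k$-means risk of a clustering, and its optimal value (Eq.~\ref{eq:W}),\\
$c_0$, $C_0$ & Positive absolute constants, which may change from line to line.\\
\hline
\end{tabular}
\end{table}

\section{Stable clustering for semi-supervised multiclass classification}
\label{sec:frame}

\subsection{Clusterings and their instability}

Each observation carries an independent tag, uniform on $[0,1)$, which a clustering may use to break ties. A clustering is thus a measurable map $F:\R^d\times[0,1)\to\{1,\dots,G\}$. We identify it with the collection of its clusters, some of which may be empty, and we omit the tag from the notation. Our algorithm uses the tags. Our lower bound holds with or without them.

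An algorithm $\A$ maps a sample $Z$ of size $u$, and possibly a random seed, to a clustering $\A_Z$, in a jointly measurable way. For a marginal distribution $P$, let
\begin{equation}\label{eq:inst}
\Delta_P(F,F')=\min_\pi P\big(F(X)\ne\pi(F'(X))\big),\qquad
\Inst_u(\A,P)=\E\,\Delta_P(\A_Z,\A_{Z'}).
\end{equation}
Here $\pi$ ranges over the permutations of $\{1,\dots,G\}$, and the two runs use independent samples $Z,Z'\sim P^u$ and independent seeds.

\citet{MAH18} assume that for every $P$ there is a limit clustering $\A^\star_P$ with $\E\,\Delta_P(\A_Z,\A^\star_P)\le L/u$, where $L$ does not depend on $P$. This gives $\Inst_u(\A,P)\le2L/u$ for all $P$. Our lower bounds use only $\Inst_u(\A,P)\le1/400$. They also assume a bounded difference property, which we take in its strongest form: $\Delta_P(\A_Z,\A_{Z'})\le L/u$ for all $P$ and all samples $Z,Z'$ that differ in one observation.

\subsection{Quality of a clustering}

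The \emph{coverage} of $F$ under $\D$ is
\begin{equation}\label{eq:cov}
\Cov_{\kappa,M}(F)=\max\sum_{C\in F}\PP\big(X\in C,\ Y\in\Y(C)\big).
\end{equation}
The maximum is over lists $\Y(C)$ of at most $\kappa$ classes, at most $M$ of which are nonempty. We write $\Cov_\kappa$ when $M=G$.

The \emph{two-step procedure} computes $F$ from the unlabeled data, and gives each cluster the (at most) $\kappa$ most frequent classes among its labeled examples. At most $n$ of its lists are nonempty. Given $F$, the probability that the class of a new observation is in its list therefore lies between
\begin{equation}\label{eq:twostep}
\Cov_\kappa(F)-C_0\sqrt{\kappa G\log(K+1)/n}\qquad\text{and}\qquad\Cov_{\kappa,n}(F).
\end{equation}
The lower estimate is Hoeffding's inequality with a union bound over the at most $(K+1)^{\kappa G}$ choices of lists.

The $k$-means risk of $F$ and its benchmark are
\begin{equation}\label{eq:W}
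W_P(F)=\sum_{C\in F}\min_{c\in\R^d}\E\big[\|X-c\|^2\one_C(X)\big],\qquad
W^\star_k(P)=\min_{c_1,\dots,c_k}\E\min_j\|X-c_j\|^2.
\end{equation}
The two criteria are linked by a multiclass cluster assumption. Call $\D$ \emph{$(\kappa,R)$-local} if at most $\kappa$ classes have positive probability in any closed ball of radius $R$. Giving each cluster the classes of the ball around its mean, Markov's inequality then yields
\begin{equation}\label{eq:link}
\Cov_\kappa(F)\ge1-W_P(F)/R^2.
\end{equation}

\section{Theoretical study}
\label{sec:theory}

\subsection{A lower bound for all clustering algorithms}

Let $d\ge2$, $\kappa\ge2$ and $d'=\lfloor d/2\rfloor$, and view $\CC^{d'}$ as a subspace of $\R^d$. Fix points $a_1,\dots,a_m\in\R^d$, a radius $r>0$, and a noise vector $\xi$ that has a density on $\R^d$. For $v=(v_1,\dots,v_m)\in(\CC^{d'})^m$, the \emph{circle model} $\D_v$ is the law of
\begin{equation}\label{eq:model}
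X=a_J+re^{\im T}v_J+\xi,\qquad Y=\big(J,\ \lfloor32T/2\pi\rfloor,\ U\big).
\end{equation}
Here $J$, $T$ and $U$ are uniform on $\{1,\dots,m\}$, $[0,2\pi)$ and $\{1,\dots,\lfloor\kappa/2\rfloor\}$, and $J,T,U,\xi$ are independent. We denote the marginal by $P_v$.

So the data lie near $m$ circles, each cut into $32$ arcs, and there are $K=32m\lfloor\kappa/2\rfloor$ classes. Suppose that the circles are far apart and the noise tends to zero. Then any cutting of each circle into $32$ equal arcs has coverage tending to one. For $\kappa=2$, the classes become those of a nearest-prototype, hence linear, classifier.

\begin{theorem}\label{thm:lower}
For every clustering algorithm $\A$, with any number of clusters, and every sample size $u$, there are unit vectors $v_1,\dots,v_m$ such that under $\D_v$, for all $M$,
\[
\E\,\Cov_{\kappa,M}(\A_Z)\le\frac14+50\,\Inst_u(\A,P_v)+\frac{700\,M}{md}.
\]
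In particular, if $\Inst_u(\A,P_v)\le1/400$ and $\E\,\Cov_{\kappa,M}(\A_Z)\ge1/2$ for all such $v$, then
\[
M\ge md/5600\ge c_0\,dK/\kappa.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:proofs}. We merge the clusters that recur across runs into consensus clusters, which vary continuously with $v$ even when the algorithm is discontinuous. A cluster that is concentrated on a few arcs singles out a phase on its circle. A Chern class computation provides a $v$ for which these phases are balanced up to order $d'-1$ on all circles at once. This forces every concentrated cluster to have mass $O(1/(md))$.

\subsection{A matching algorithm with the bounded difference property}

Fix $k\ge1$ and $\varepsilon\in(0,1/4]$, and put $\tau=\varepsilon^2/k$. Let $\N\subset\BB$ be an $\varepsilon$-net of $\BB$ with $|\N|\le(3/\varepsilon)^d$. Every observation is first rounded to a nearest point of $\N$. For a distribution $P$ on $\N$ and $S\subset\N$, define the damped mean
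\[
\mu_S(P)=\frac{\E_P[X\one_S(X)]}{\max(P(S),\tau)}\in\BB.
\]
The first lemma provides a small set of candidate centers that move continuously with $P$.

\begin{lemma}\label{lem:dict}
There is a family $\cS$ of subsets of $\N$ with the following properties. Let $\Sigma=\cS^{\lceil1/\varepsilon\rceil}$, and for $\sigma\in\Sigma$ let $c_\sigma(P)$ be the average of $\mu_S(P)$ over the entries $S$ of $\sigma$. Then
\[
\Lambda:=\log(4|\Sigma|)\le C_0\,\varepsilon^{-2}\log(dk/\varepsilon).
\]
Moreover, for every $P$ on $\N$ and every $A\subset\N$ with $P(A)\ge\varepsilon/k$, some $\sigma\in\Sigma$ satisfies $\|c_\sigma(P)-\E_P[X\mid X\in A]\|^2\le64\varepsilon$.
\end{lemma}

We perturb the cost of each candidate by a fixed offset $\lambda_\sigma$, and write
\[
\ell^P_\sigma(x)=\|x-c_\sigma(P)\|^2+\lambda_\sigma,\qquad\zeta=\varepsilon/(24\Lambda).
\]
The second lemma says that a single choice of offsets limits the number of near ties for all distributions simultaneously.

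\begin{lemma}\label{lem:sparse}
Let $k\le|\N|$. There are offsets $\lambda\in[0,\varepsilon]^\Sigma$ and an integer $G\le C_0\,\varepsilon^{-11}dk\log^3(dk/\varepsilon)$ such that the following holds for every distribution $P$ on $\N$ and every $\nu:\N\to[0,1]$. If
\[
g_\sigma:=\E_P\big(\nu(X)-\ell^P_\sigma(X)\big)_+^2\le(1+\zeta)\tau\quad\text{for all }\sigma\in\Sigma,
\]
then fewer than $G$ indices satisfy $g_\sigma\ge\tau$.
\end{lemma}

We fix $\cS$ and $\lambda$ once and for all; they depend only on $d$, $k$ and $\varepsilon$. With $\gamma=\zeta\tau^2/4$, the objective is the following function of $\theta\in[0,\infty)^\Sigma$:
\begin{align}
\psi_P(\theta,x)&=\max_{0\le\nu\le1}\Big\{\nu-\frac12\sum_\sigma\theta_\sigma\big(\nu-\ell^P_\sigma(x)\big)_+^2\Big\},\label{eq:psi}\\
\Psi_P(\theta)&=\E_P\,\psi_P(\theta,X)+\frac\tau2\sum_\sigma\theta_\sigma+\frac\gamma2\sum_\sigma\theta_\sigma^2.\label{eq:Psi}
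\end{align}

\begin{center}
\begin{minipage}{0.95\textwidth}
\hrule\smallskip
\textbf{Algorithm 1.} Stable clustering\smallskip\hrule\smallskip
\textbf{Input:} a distribution $P$ on $\N$.\\
\textbf{Stage 1:} Compute the centers $c_\sigma(P)$ and the minimizer $\theta$ of $\Psi_P$.\\
\textbf{Stage 2:} For $x\in\N$, let $\nu(x)$ be the maximizer in \eqref{eq:psi}. Put
\[
z_\sigma(x)=\theta_\sigma\big(\nu(x)-\ell^P_\sigma(x)\big)_+,\qquad z_0(x)=1-\sum_{\sigma\in\Sigma}z_\sigma(x).
\]
Cut $[0,1)$ into consecutive intervals with these lengths, in a fixed order of $\{0\}\cup\Sigma$.\\
\textbf{Output:} the clustering that sends $x$ to the index of the interval containing its tag.
\smallskip\hrule
\end{minipage}
\end{center}

We obtain $\A_Z$ by running Algorithm~1 on the rounded empirical distribution of $Z$, and $\A^\star_P$ by running it on the rounded version of $P$. After dividing $\varepsilon$ by a constant, this gives the following result.

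\begin{theorem}\label{thm:upper}
For all $d,k\ge1$ and $\varepsilon\in(0,1/4]$, there is a deterministic clustering algorithm with
\[
G\le C_0\,\varepsilon^{-11}dk\log^3(dk/\varepsilon)
\]
clusters, and a number $L\le(dk/\varepsilon)^{C_0}$, with the following properties. Every distribution $P$ on $\BB$ has a limit clustering $\A_P^\star$ such that, for every $u$:
\begin{enumerate}
\item[(a)] $W_P(\A^\star_P)\le W^\star_k(P)+\varepsilon$;
\item[(b)] $\Delta_P(\A_Z,\A_{Z'})\le L/u$ for all $Z,Z'\in\BB^u$ that differ in one observation;
\item[(c)] $\E\,\Delta_P(\A_Z,\A^\star_P)\le L/\sqrt u$ for $Z\sim P^u$.
\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Squared distances in $\BB$ are at most $4$, so (a) and (c) give
\begin{equation}\label{eq:finite}
\Inst_u(\A,P)\le2L/\sqrt u,\qquad\E\,W_P(\A_Z)\le W_k^\star(P)+\varepsilon+4L/\sqrt u.
\end{equation}

\subsection{Consequences for $k$-means and for semi-supervised learning}

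Call an algorithm, together with a sample size $u$, \emph{stable} on a family of distributions if its instability is at most $1/400$ on each of them. The sample size may be as large as desired.

\begin{corollary}\label{cor:main}
Let $d\ge2$ and $k\le2^d$.
\begin{enumerate}
\item[(a)] Let $k\ge100$ and $0<\varepsilon\le3\cdot10^{-5}$. Let $G^\star$ be the least number of clusters of an algorithm that is stable and satisfies $\E\,W_P(\A_Z)\le W_k^\star(P)+\varepsilon$ for all $P$ on $\BB$. Then
\[
c_0\,dk\ \le\ G^\star\ \le\ C_0\,\varepsilon^{-11}dk\log^3(dk/\varepsilon).
\]
If $W_k^\star$ is replaced by $\alpha W_k^\star$, with $1\le\alpha\le(k/100)^2$, then $c_0\,dk/\sqrt\alpha$ clusters are still needed.
\item[(b)] Let $\kappa\ge2$, $R=1/100$, $0<\eta\le1/6$ and $k\ge40/\sqrt\eta$. Consider the $(\kappa,R)$-local distributions on $\BB$ with $W_k^\star\le\eta R^2$. The least number of clusters of an algorithm that is stable and has $\E\,\Cov_\kappa(\A_Z)\ge1-3\eta$ on this family lies between $c_0\sqrt\eta\,dk$ and $C_0\,\eta^{-11}dk\log^3(dk/\eta)$.
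\end{enumerate}
\end{corollary}

\begin{proof}
The upper bounds follow from \eqref{eq:finite} and \eqref{eq:link} for large $u$, using Theorem~\ref{thm:upper} with accuracy $\varepsilon/2$ in (a) and $\eta R^2$ in (b).

For the lower bounds, let $h=\lceil100\sqrt\alpha\rceil$ in (a), where $\alpha=1$ gives the first claim, and let $h=\lceil40/\sqrt\eta\rceil$ in (b). Put $m=\lfloor k/h\rfloor\ge k/(2h)$. By comparing volumes, a maximal $3/8$-separated subset of $\frac34\BB$ has at least $2^d$ points. Take $a_1,\dots,a_m$ among them, $r=1/8$, unit vectors $v_j$, and $\xi$ uniform on the ball of radius $1/(500h)$. Then $P_v$ is supported in $\BB$.

Distinct circles are at distance at least $1/8$. Non-adjacent arcs of one circle are at distance at least $\frac14\sin(\pi/32)>2R+2/500$. So a ball of radius $R$ receives mass from at most two arcs, and $\D_v$ is $(\kappa,R)$-local; in (a) we take $\kappa=2$. Placing $h$ equally spaced centers on each circle gives
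\[
W_k^\star(P_v)\le\Big(\frac{\pi}{8h}+\frac1{500h}\Big)^2\le\frac{0.16}{h^2}.
\]
In (a), it follows that $\E\,W_{P_v}(\A_Z)\le0.46R^2$, so the expected coverage is at least $1/2$ by \eqref{eq:link}. In (b), $\D_v$ belongs to the family, and $1-3\eta\ge1/2$. In both cases Theorem~\ref{thm:lower} with $M=G$ gives $G\ge md/5600$.
\end{proof}

Without stability, $k$ clusters suffice in both parts, with a sample size that does not depend on $d$ \citep{BDL08}. The next corollary shows that this difference can erase the benefit of unlabeled data. We say that a learner \emph{succeeds} on a family if, under each of its distributions, it proposes at most two classes for a new observation and includes the true one with probability at least $1/2$.

\begin{corollary}\label{cor:ssl}
Consider the circle model with $d$ even, $\kappa=2$, $r=1$, $\xi\sim N(0,s^2I)$ for $s=10^{-3}$, and $m\le e^{d/4}/20$. There are $K=32m$ classes. Let $v$ range over all tuples with $1/2\le\|v_j\|\le2$.
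\begin{enumerate}
\item[(a)] Every supervised learner that succeeds needs $n\ge c_0\,dK$.
\item[(b)] For $u$ large enough, and then points $a_j$ far enough apart, there is a clustering algorithm with $G=K$ for which the two-step procedure succeeds with $n\le C_0K\log K$.
\item[(c)] For any stable clustering algorithm, with any $G$ and any $u$, the two-step procedure needs $n\ge c_0\,dK$ to succeed.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (c) is Theorem~\ref{thm:lower} with $M=n$, combined with \eqref{eq:twostep}. The other two parts are standard Gaussian computations.

(a) Draw the $v_j$ independently from $N(0,I/d)$. By the chi-square tail bound, $v$ lies in the family with probability at least $1-2me^{-d/4}\ge0.9$. Reveal $(J,T)$ for the labeled examples, and $J$ for the test point. Given $n_j$ examples with $J=j$, the posterior of $v_j$ is an isotropic Gaussian whose mean $\hat v_j$ satisfies $\E\|\hat v_j\|^2=n_j/(n_j+s^2d)$. Given the data, $J=j$ and $T$, the test point is an isotropic Gaussian with mean $a_j+e^{\im T}\hat v_j$ and a variance of at least $s^2$ that does not depend on $T$. Its law is within $\|\hat v_j\|/(2s)$, in total variation, of a law that does not depend on $T$. Since $\E n_j=n/m$, the average probability of including the true class is at most $\frac1{16}+\frac1{2s^2}\sqrt{n/(md)}$. Success requires this to be at least $0.45$.

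(b) Assign each observation to the nearest $a_j$. If the $a_j$ are far enough apart, this recovers $J$ for all unlabeled points and the test point with probability at least $0.99$. Given $J=j$, the covariance of $X$ is $s^2I+\frac12\|v_j\|^2\Pi_j$, where $\Pi_j$ projects onto the plane $\CC v_j$. Principal component analysis therefore estimates these planes consistently, uniformly in $v$. Cut each estimated plane into $32$ equal sectors, and cluster by the projection of $X-a_j$.

With the exact plane, each sector meets at most two arcs, which we take as its list. The noise changes the angle by at most $\pi\|\Pi_j\xi\|/\|v_j\|$, and this change is independent of the uniform angle $T$. So it changes the sector with probability at most $32\,\E\|\Pi_j\xi\|\le0.05$. An estimated plane is carried to the exact one by a rotation close to the identity, whose effect on the law of the test point vanishes in total variation as $u\to\infty$. Thus $\E\,\Cov_2\ge0.9$ for large $u$, and \eqref{eq:twostep} concludes.
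\end{proof}

We can now return to the rate of \citet{MAH18}. When most labeled examples fall in retained clusters, their bound contains a term of order $\sqrt{G\kappa/n}$. By Theorem~\ref{thm:lower}, an algorithm that satisfies their stability assumption, and has coverage $1/2$ throughout the circle model for some $u\ge800L$, must have $G\kappa\ge c_0\,dK$. That term is then at least of order
\[
\sqrt{dK/n},
\]
which is the usual supervised rate for linear classifiers. Their theorem is conditional on the clusters found, and this does not contradict it. It shows that no stable algorithm can guarantee the dimension-free regime $G=O(K)$, $\kappa=O(1)$ whenever such clusters exist.

\section{Related works and discussion}
\label{sec:rel}

The theory of clustering stability has mostly studied particular algorithms. \citet{BLP06} proved that risk-minimizing algorithms are asymptotically stable when the minimizer is unique, and unstable when a symmetry of the distribution produces several minimizers. \citet{BPS07}, \citet{RC06} and \citet{ST07} refined this picture, mainly for $k$-means; see the survey of \citet{Lux10}. Symmetry is also the source of our examples. However, the symmetry of any one distribution can be broken by a fixed rule. Theorem~\ref{thm:lower} shows that no rule works for a whole family, and it measures how many extra clusters are needed to compensate. The impossibility theorem of \citet{Kle02} also covers all algorithms, but it concerns axioms on finite distance functions and not sampling. We know of no earlier lower bound, growing with the dimension, on the number of clusters of an arbitrary stable algorithm.

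A second line of work compares runs whose internal randomness is shared or coupled. In this setting \citet{EKMVZ23} obtain replicable $k$-means with $k$ clusters, and \citet{YI22} obtain algorithms with small average sensitivity. For a fixed seed, such an algorithm may be unstable on some distributions. Corollary~\ref{cor:main} shows that this cannot be avoided with $o(dk)$ clusters. Table~\ref{tab:rates} summarizes the comparison.

\begin{table}[t]
\centering
\caption{Number of clusters for a small fixed excess risk $\varepsilon$ over the optimal $k$-means risk, with no limit on computation.}
\label{tab:rates}
\begin{tabular}{l|l}
Number of clusters & Requirement; Reference\\
\hline
$k$ & None; \citet{BDL08}\\
$k$ & Runs share a random seed; \citet{EKMVZ23}\\
$(C_0/\varepsilon)^d$ & Partition independent of the data; cells of a net\\
$\Omega(dk)$ & Instability at most $1/400$; Corollary~\ref{cor:main}\\
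$O(dk\log^3(dk))$ & Deterministic, stable, bounded differences; Theorem~\ref{thm:upper}\\
\hline
\end{tabular}
\end{table}

Topological lower bounds for list replicability were introduced by \citet{CMY23} and \citet{DPVV23}, and developed by \citet{CCMY24} and \citet{BHHLT26}. We borrow their starting point, that the law of the output is continuous in the data distribution. Their bounds count the likely outputs of an algorithm, whereas we bound the size of a single partition, which is unordered and only approximately reproduced. Chern classes have been used to annihilate Fourier coefficients in Tverberg-type problems by \citet{Sim15}. Our notion of a recurrent cluster is a variant of the Jaccard score of \citet{Hen07}.

In the upper bound, the objective \eqref{eq:Psi} is a regularized variational form of the row-sparse exemplar selection of \citet{ESV12}. Lemma~\ref{lem:dict} combines the sign sketches of \citet{Cha02}, the sampling argument of \citet{New91} and Maurey's empirical method. Lemma~\ref{lem:sparse} uses exponential offsets in the manner of \citet{MPX13}. Its new point is that a description of $\tilde O(dk)$ bits determines all near ties, so that one draw of the offsets serves every distribution. On the semi-supervised side, gains under cluster or mixture assumptions are well known \citep{Rig07,DLARX18}, and the new part of Corollary~\ref{cor:ssl} is (c).

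The results have some limits. The lower bound is of minimax type: the hard distribution depends on the algorithm and on $u$. Its classes touch one another, which is the situation that lists of $\kappa\ge2$ classes are meant for, and it makes no claim about well-separated classes. Its constants are far from optimized. The upper bound uses the tags, its constant $L$ grows polynomially with $d$ and $k$, and it converges at rate $u^{-1/2}$ and not at the rate $u^{-1}$ postulated by \citet{MAH18}.

\section{Conclusion}

We showed that $dk$, up to logarithmic factors, is the number of clusters at which accuracy and stability become compatible. Below order $dk$, every accurate algorithm has constant instability on some distribution, at every sample size. With $\tilde O(dk)$ clusters, a deterministic algorithm has bounded differences and vanishing instability on all distributions. For semi-supervised learning by clustering and labeling, requiring stability can bring back the dependence on the dimension that the unlabeled data were meant to remove. Whether the logarithmic factors are necessary, and what the right dependence on $\varepsilon$ is, remain open.

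\appendix
\section{Mathematical Tools}

\begin{theorem}[Bernstein's inequality for vectors; \citealp{Pin94}]\label{thm:bern}
Let $V_1,\dots,V_N$ be i.i.d.\ vectors of a Euclidean space with $\|V_1\|\le1$ and $\E\|V_1\|^2\le b$. For $0<t\le1$,
\[
\PP\Big(\Big\|\frac1N\sum_iV_i-\E V_1\Big\|\ge tb\Big)\le2e^{-Nt^2b/4}.
\]
\end{theorem}

\begin{theorem}[Borsuk--Ulam theorem for a torus]\label{thm:BU}
Let $q\ge1$ be an integer. For $1\le j\le m$ and $1\le l<d'$, let $\Phi_{j,l}$ be a continuous complex function of $m$ unit vectors of $\CC^{d'}$. Suppose that for all real $t_1,\dots,t_m$,
\[
\Phi_{j,l}(e^{\im t_1}v_1,\dots,e^{\im t_m}v_m)=e^{\im lqt_j}\,\Phi_{j,l}(v_1,\dots,v_m).
\]
Then the functions $\Phi_{j,l}$ have a common zero.
\end{theorem}

\begin{proof}
This is a standard computation with Chern classes \citep[\S14]{MS74}. The functions form a section of a sum of line bundles over $(\CC P^{d'-1})^m$, whose cohomology ring is $\mathbb Z[x_1,\dots,x_m]/(x_1^{d'},\dots,x_m^{d'})$. With suitable signs for the generators, the bundle indexed by $(j,l)$ has first Chern class $lqx_j$. The Euler class of the sum is $\prod_{j,l}lqx_j$, a nonzero multiple of $\prod_jx_j^{d'-1}$. Hence every section vanishes somewhere.
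\end{proof}

We also use the Fej\'er kernel
\begin{equation}\label{eq:fejer}
\sum_{|p|<32}\Big(1-\frac{|p|}{32}\Big)e^{\im pt}=\frac1{32}\Big(\frac{\sin16t}{\sin(t/2)}\Big)^2,
\end{equation}
which is nonnegative, and is at least $128/\pi^2$ for $|t|\le\pi/32$. Finally, the Jaccard distance $\rho(C,C')=P(C\triangle C')/P(C\cup C')$ satisfies the triangle inequality on sets of positive measure.

\section{Full proofs}
\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:lower}}

Throughout, $v$ ranges over tuples of unit vectors. We write $P=P_v$ and $I=\Inst_u(\A,P)$, and $F,F'$ are two independent outputs of $\A$.

\paragraph{Step 1: consensus clusters.}
For a set $C$ with $P(C)>0$, define
\[
\rho(C,F)=\min_{C'\in F}\rho(C,C'),\qquad\omega(C)=\Big(2\,\E\big(1-6\rho(C,F)\big)_+-1\Big)_+.
\]
Put $\omega(C)=0$ if $P(C)=0$. Call $C$ \emph{recurrent} if $\omega(C)>0$. In that case $\PP(\rho(C,F)<1/6)>1/2$.

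If $C_1$ and $C_2$ are recurrent, some realization of $F$ therefore contains a cluster at distance less than $1/6$ from each of them. These two clusters are either equal or at distance $1$. Hence
\begin{equation}\label{eq:gap}
\rho(C_1,C_2)<1/3\quad\text{or}\quad\rho(C_1,C_2)>2/3.
\end{equation}
By the triangle inequality, $\rho<1/3$ is then an equivalence relation on recurrent sets. We call its classes \emph{groups}. There are fewer than $2G$ groups: the open balls of radius $1/6$ around representatives are disjoint, and each contains a cluster of $F$ with probability above $1/2$. Distinct recurrent clusters of one clustering lie in distinct groups.

The consensus cluster of a group $\Gamma$ is the function
\[
f_\Gamma(x)=\E\sum_{C\in F\cap\Gamma}\omega(C)\one_C(x).
\]
We have $\sum_\Gamma f_\Gamma\le1$. All these objects depend on $v$ only through $P_v$.

\paragraph{Step 2: reduction to consensus clusters.}
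Number the clusters $C_g$ of $F$ and $C_g'$ of $F'$ according to an optimal matching, so that $\sum_gP(C_g\triangle C_g')=2\Delta_P(F,F')$. Let $(X,Y)\sim\D_v$ be independent of $F,F'$, and let $C\in F$ and $C'\in F'$ be the clusters containing $X$.

For a fixed set $A$ of positive measure, $1-\omega(A)\le12\,\E\rho(A,F')$. Also $P(C_g)\rho(C_g,C_g')\le P(C_g\triangle C_g')$. Therefore
\[
\E[1-\omega(C)]=\E[1-\omega(C')]\le24I.
\]
Next, $C$ and $C'$ have different numbers with probability $I$. A matched pair with $\rho(C_g,C_g')>2/3$ satisfies $P(C_g\cap C_g')\le\frac12P(C_g\triangle C_g')$. Thus $\PP(\rho(C,C')>2/3)\le2I$. It follows that
\[
V=\one\{C\text{ is recurrent}\}\,\one\{\rho(C,C')\le2/3\}\,\omega(C')
\]
satisfies $\E[1-V]\le50I$. By \eqref{eq:gap}, $\E[V\mid F,X,Y]=f_{\Gamma(C)}(X)$ when $C$ is recurrent, where $\Gamma(C)$ is its group.

Let $\Y(\cdot)$ be lists attaining the maximum in \eqref{eq:cov} for $F$, and put
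\[
b_\Gamma=\max_{|\Y|\le\kappa}\E\big[f_\Gamma(X)\one\{Y\in\Y\}\big].
\]
Then
\begin{equation}\label{eq:reduce}
\E\,\Cov_{\kappa,M}(F)\le50I+\E\big[V\one\{Y\in\Y(C)\}\big]
\le50I+\E\sum_{\substack{A\in F\text{ recurrent}\\\Y(A)\ne\emptyset}}b_{\Gamma(A)}.
\end{equation}
The last sum involves at most $M$ groups, all distinct. As $\sum_\Gamma\E f_\Gamma(X)\le1$, it remains to find $v$ such that
\begin{equation}\label{eq:goal}
b_\Gamma\le\frac14\,\E f_\Gamma(X)+\frac{700}{md}\quad\text{for every group }\Gamma.
\end{equation}

\paragraph{Step 3: continuity.}
For a function $f$ with values in $[0,1]$, let $\hat f$ be the vector with coordinates
\[
\hat f_{j,p}=\E\big[f(X)\one\{J=j\}e^{-\im pT}\big],\qquad1\le j\le m,\quad0\le p\le31.
\]
Put $\mass(\hat f)=\sum_j\hat f_{j,0}=\E f(X)$, and note that $|\hat f_{j,p}|\le\hat f_{j,0}$. With $q=31!$, define for $1\le l<d'$
\[
H_{j,l}(\hat f)=\sum_{p=1}^{31}|\hat f_{j,p}|\Big(\frac{\hat f_{j,p}}{|\hat f_{j,p}|}\Big)^{lq/p},\qquad
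\Phi_{j,l}(v)=\sum_\Gamma H_{j,l}(\hat f_\Gamma),
\]
where terms with $\hat f_{j,p}=0$ are zero. The function $H_{j,l}$ is continuous and $|H_{j,l}|\le31\,\mass$. We claim that $\Phi_{j,l}$ is continuous at every point $v^0$.

Translation is continuous in $L^1$, so the law of $(X,J,T)$ is continuous in $v$ in total variation. The same is then true of the law of the sample and the seed. By dominated convergence, the expectation of a uniformly bounded function of $(v,F)$ is continuous at $v^0$, provided that the function is continuous at $v^0$ for almost every $F$ drawn under $v^0$. We use this three times.

Fix a set $A$ with $P_{v^0}(A)>0$. For every set $A'$, the distance $\rho(A,A')$ is continuous at $v^0$. Hence so is $\omega(A)$. Consequently $\omega(A')\hat\one_{A'}$ is continuous at $v^0$ for every set $A'$, because it tends to zero when $P_{v^0}(A')=0$.

Let $\chi:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,1]$. Then the vector
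\[
w(A)=\E\sum_{A'\in F'}\chi\big(\rho(A,A')\big)\,\omega(A')\,\hat\one_{A'}
\]
is continuous at $v^0$.

By \eqref{eq:gap}, $w(A)=\hat f_\Gamma$ whenever $A\in\Gamma$. Since $\mass(\hat f_\Gamma)=\E\sum_{A\in F\cap\Gamma}\omega(A)P(A)$, we get
\[
\Phi_{j,l}(v)=\E\sum_{A\in F}\omega(A)P(A)\,\frac{H_{j,l}(w(A))}{\mass(w(A))},
\]
where terms with $P(A)=0$ or with a zero denominator are zero. Each term has modulus at most $31\,\omega(A)P(A)$. It is therefore continuous at $v^0$ if $\omega(A)P(A)=0$ at $v^0$, and also if $\mass(w(A))>0$ at $v^0$. In the remaining case, $A$ belongs at $v^0$ to a group with $\mass(\hat f_\Gamma)=0$. Almost surely $F$ has no cluster in any of these finitely many groups. This proves the claim.

\paragraph{Step 4: a balanced distribution.}
Replacing each $v_j$ by $e^{\im t_j}v_j$ leaves $P_v$ unchanged, and hence also the functions $f_\Gamma$. It multiplies $\hat f_{j,p}$ by $e^{\im pt_j}$, and so it multiplies $\Phi_{j,l}$ by $e^{\im lqt_j}$. By Theorem~\ref{thm:BU}, all the $\Phi_{j,l}$ vanish at some $v$, which we now fix.

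Fix $j$. For each group $\Gamma$ and each $1\le p\le31$ with $y=(\hat f_\Gamma)_{j,p}\ne0$, place a mass $|y|$ at the point $(y/|y|)^{q/p}$ of the unit circle. The resulting positive measure $\varpi$ has total mass $|\varpi|\le31\,\PP(J=j)=31/m$. Its moments of orders $1,\dots,d'-1$ vanish. So for any $y_0$ on the unit circle,
\[
d'^2\,\varpi(\{y_0\})\le\int\Big|\sum_{l=0}^{d'-1}(y/y_0)^l\Big|^2d\varpi(y)=d'\,|\varpi|.
\]
Thus $|(\hat f_\Gamma)_{j,p}|\le31/(md')$ for all $\Gamma$, all $j$ and $1\le p\le31$.

Let $B\subset[0,2\pi)$ be one of the $32$ arcs. Bound its indicator by $\pi^2/128$ times the kernel \eqref{eq:fejer}, centered at the midpoint of $B$. The coefficients of the kernel with $p\ne0$ sum to $31$, so
\[
\E\big[f_\Gamma(X)\one\{J=j,\,T\in B\}\big]\le\frac{\pi^2}{128}\Big(\E f_\Gamma(X)+\frac{31^2}{md'}\Big).
\]
Since $U$ is independent of $(X,J,T)$, each class on this arc receives a fraction $1/\lfloor\kappa/2\rfloor$ of the left side. As $\kappa\le3\lfloor\kappa/2\rfloor$, $b_\Gamma$ is at most three times the right side. With $d'\ge d/3$ this gives \eqref{eq:goal}, and \eqref{eq:reduce} gives the inequality of the theorem. The last assertion follows because $K\le16m\kappa$. \qed

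\subsection*{Proof of Lemma~\ref{lem:dict}}

Put $\delta=\sqrt\varepsilon\le1/2$, $\beta=\varepsilon\tau$ and $t=\lceil5\varepsilon^{-1}\log(4/\beta)\rceil$. Let $\N'$ be an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^d$ points. For a $t\times d$ matrix $B$ and $s\in\{\pm1\}^t$, define
\[
h_{B,s}(x)=\|x\|\cos\Big(\frac\pi t\,\#\{i:\operatorname{sign}(Bx)_i\ne s_i\}\Big).
\]
Fix $w\in\N'$ and $x\in\N$. Let $B$ have independent standard Gaussian entries, and take $s=\operatorname{sign}(Bw)$. For $x\ne0$, each sign disagrees with probability $1/\pi$ times the angle between $w$ and $x$. By Hoeffding's inequality,
\begin{equation}\label{eq:sketch}
|h_{B,s}(x)-\langle w,x\rangle|\le\delta
\end{equation}
fails with probability at most $2e^{-2t\varepsilon/\pi^2}\le\beta/2$. For $x=0$ it always holds.

Draw $\lfloor4d\beta^{-2}\log(3/\varepsilon)\rfloor+1$ independent matrices. By Hoeffding's inequality and a union bound, they can be fixed so that, for every pair $(w,x)$, \eqref{eq:sketch} fails for at most a fraction $\beta$ of them. Let $\cS$ consist of the sets $\{h_{B,s}\ge b\}$, where $B$ is one of these matrices, $s\in\{\pm1\}^t$ and $b\in\delta\mathbb Z\cap[-2,1]$. Then $\log|\cS|\le C_0\varepsilon^{-1}\log(dk/\varepsilon)$, which gives the bound on $\Lambda$.

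Now fix $P$ and $A$, and let $\bar\mu=\E_P[X\mid X\in A]$. Given $w\in\N'$, averaging over the matrices provides $h=h_{B,s}$ for which \eqref{eq:sketch} fails on a set of $P$-mass at most $\beta$. Let $b$ be the largest multiple of $\delta$ with $P(h\ge b)\ge\tau$. Then $-1-\delta<b\le1$. The set $S=\{h\ge b\}$ belongs to $\cS$, and $\mu_S(P)$ is its conditional mean.

We have $\langle w,x\rangle\le b+2\delta$ outside a set of mass at most $\tau+\beta\le2\varepsilon P(A)$. On $S$ we have $\langle w,x\rangle\ge b-\delta$ outside a set of mass at most $\beta\le\varepsilon P(S)$. Hence
\[
\langle w,\bar\mu\rangle\le b+2\delta+4\varepsilon,\qquad\langle w,\mu_S(P)\rangle\ge b-\delta-2\varepsilon.
\]
Passing from $\N'$ to the sphere, every unit vector $w$ admits $S\in\cS$ with $\langle w,\bar\mu-\mu_S(P)\rangle\le3\delta+8\varepsilon\le7\delta$. By separation, $\bar\mu$ is within $7\delta$ of a convex combination of the points $\mu_S(P)$. The average of $\lceil1/\varepsilon\rceil$ independent draws from this combination is at mean squared distance at most $\varepsilon$ from it. So some $c_\sigma(P)$ is within $8\delta$ of $\bar\mu$. \qed

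\subsection*{Proof of Lemma~\ref{lem:sparse}}

The identity $\frac ab-\frac{a'}{b'}=\frac{a-a'}b+\frac{a'}{b'}\cdot\frac{b'-b}b$ gives, for all distributions $P,Q$ on $\N$,
\begin{equation}\label{eq:mean}
\|\mu_S(P)-\mu_S(Q)\|\le\frac{\|\E_P[X\one_S]-\E_Q[X\one_S]\|+|P(S)-Q(S)|}{\max(P(S),\tau)}.
\end{equation}

\paragraph{Step 1: choice of the offsets.}
Let $N=\lceil8\Lambda/(\zeta^2\tau)\rceil$. A \emph{summary} is a sequence $(x_i,\nu_i)_{i\le N}$ with $x_i\in\N$ and $\nu_i\in\zeta\mathbb Z\cap[0,1]$. There are at most $(2|\N|/\zeta)^N$ summaries. Put
\[
G=\lceil3N\log(2|\N|/\zeta)\rceil+3.
\]
We have $N\le C_0k\Lambda^3/\varepsilon^4$. Since $k\le|\N|$, we also have $\log(2|\N|/\zeta)\le C_0d\log(1/\varepsilon)$. So $G$ obeys the stated bound.

Given a summary, let $Q$ be the empirical distribution of its points $x_i$, and set
\[
\phi_\sigma(t)=\frac1N\sum_{i=1}^N\big(\nu_i-\|x_i-c_\sigma(Q)\|^2-t\big)_+^2,\qquad t\in\R.
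\]
This continuous function decreases from $+\infty$ to $0$, strictly as long as it is positive. Let $t_\sigma$ be the solution of $\phi_\sigma(t)=\tau$. It depends only on the summary. Call the summary \emph{bad} for $\lambda$ if $t_\sigma\le\lambda_\sigma+12\zeta$ for all $\sigma$, and $t_\sigma\ge\lambda_\sigma-12\zeta$ for at least $G$ indices.

Take $\lambda_\sigma=\varepsilon-24\zeta E_\sigma$, where the $E_\sigma$ are independent standard exponential variables. Put $b_\sigma=(\varepsilon-t_\sigma-12\zeta)/(24\zeta)$. A fixed summary is bad exactly when $E_\sigma\le b_\sigma+1$ for all $\sigma$, and $E_\sigma\ge b_\sigma$ for at least $G$ indices. Condition on the set of indices with $E_\sigma\ge b_\sigma$. By memorylessness, each of them independently has $E_\sigma>b_\sigma+1$ with probability at least $1/e$. So the summary is bad with probability at most $(1-1/e)^G\le e^{-G/3}$.

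By the union bound, a bad summary exists with probability at most $1/e$. Some offset is negative with probability at most $|\Sigma|e^{-\Lambda}=1/4$. We can thus fix $\lambda\in[0,\varepsilon]^\Sigma$ for which no summary is bad.

\paragraph{Step 2: a counterexample would give a bad summary.}
Let $P$ and $\nu$ satisfy the hypothesis of the lemma. Draw $x_1,\dots,x_N$ independently from $P$, and put $y_{i,\sigma}=\nu(x_i)-\ell_\sigma^P(x_i)\le1$. Apply Theorem~\ref{thm:bern} with $t=\zeta$ to $X\one_S$ and $\one_S$, taking $b=\max(P(S),\tau)$, and to $(\nu-\ell_\sigma^P)_+^2$, taking $b=2\tau$. The total failure probability is at most $6|\Sigma|e^{-2\Lambda}<1$. By \eqref{eq:mean}, the points can therefore be chosen so that, for all $\sigma$,
\[
\|c_\sigma(Q)-c_\sigma(P)\|\le2\zeta,\qquad\Big|\frac1N\sum_i(y_{i,\sigma})_+^2-g_\sigma\Big|\le2\zeta\tau.
\]
Let $\nu_i$ be $\nu(x_i)$ rounded down to $\zeta\mathbb Z$. Then $\nu_i-\|x_i-c_\sigma(Q)\|^2-\lambda_\sigma$ is within $9\zeta$ of $y_{i,\sigma}$.

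For $y\le1$ we have $(y-3\zeta)_+\le(1-3\zeta)y_+$ and $(y+3\zeta)_+\ge(1+3\zeta)y_+$. As $\zeta\le1/6$, it follows that
\begin{align*}
\phi_\sigma(\lambda_\sigma+12\zeta)&\le(1-3\zeta)^2(1+3\zeta)\tau\le\tau&&\text{for all }\sigma,\\
\phi_\sigma(\lambda_\sigma-12\zeta)&\ge(1+3\zeta)^2(1-2\zeta)\tau\ge\tau&&\text{whenever }g_\sigma\ge\tau.
\end{align*}
If $G$ indices had $g_\sigma\ge\tau$, this summary would be bad. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

We prove the theorem with $76\varepsilon$ in place of $\varepsilon$ in (a), and rescaling $\varepsilon$ then gives the statement. If $k>|\N|$, the fixed partition into rounding cells has all the required properties. Assume $k\le|\N|$, and let $P$ first be a distribution on $\N$.

\paragraph{Step 1: number of clusters.}
The derivative in $\nu$ of the expression in \eqref{eq:psi} is $1-\sum_\sigma\theta_\sigma(\nu-\ell_\sigma^P(x))_+$. It equals $1$ at $\nu=0$, and it decreases strictly once it is below $1$. So the maximizer $\nu(x)$ is unique: it is the minimum of $1$ and the zero of this derivative, and it is $1$ if $\theta=0$. Hence $z(x)$ is a probability vector, and $z_0(x)>0$ only if $\nu(x)=1$.

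As a maximum of affine functions of $\theta$, $\psi_P$ is convex. It takes values in $[0,1]$. By uniqueness of the maximizer it is differentiable, with partial derivatives $-\frac12(\nu(x)-\ell_\sigma^P(x))_+^2$. Thus $\Psi_P$ is $\gamma$-strongly convex. Its minimizer satisfies $\|\theta\|_1\le2/\tau$, because $\Psi_P(0)=1$. In the notation of Lemma~\ref{lem:sparse}, the optimality conditions are
\[
g_\sigma\le\tau+2\gamma\theta_\sigma,\quad\text{with equality if }\theta_\sigma>0.
\]
Since $2\gamma\theta_\sigma\le4\gamma/\tau=\zeta\tau$, that lemma shows that $\theta$ has fewer than $G$ nonzero coordinates. Counting the index $0$, there are at most $G$ clusters.

\paragraph{Step 2: risk.}
Give cluster $\sigma$ the center $c_\sigma(P)$, and cluster $0$ the origin. Averaged over the tag, the cost of $x$ is at most
\[
\sum_\sigma z_\sigma(x)\ell_\sigma^P(x)+z_0(x)=\nu(x)-\sum_\sigma\theta_\sigma\big(\nu(x)-\ell_\sigma^P(x)\big)_+^2\le\psi_P(\theta,x).
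\]
So the risk is at most $\min\Psi_P$.

Let $A_1,\dots,A_k$ be an optimal $k$-means partition of $\N$. For each cell with $P(A_j)\ge\varepsilon/k$, take the index $\sigma_j$ given by Lemma~\ref{lem:dict}. Let $\theta^\circ$ equal $1/\varepsilon$ on these indices and $0$ elsewhere. On such a cell, $\psi_P(\theta^\circ,x)\le\ell_{\sigma_j}^P(x)+\varepsilon/2$. The other cells have total mass at most $\varepsilon$. By the bias--variance decomposition on each cell,
\[
\Psi_P(\theta^\circ)\le W_k^\star(P)+64\varepsilon+\varepsilon+\frac\varepsilon2+\varepsilon+\frac{\tau k}{2\varepsilon}+\frac{\gamma k}{2\varepsilon^2}\le W_k^\star(P)+68\varepsilon.
\]
Rounding changes a squared distance to a point of $\BB$ by at most $4\varepsilon$. Applying this to both the risk and the benchmark proves (a).

\paragraph{Step 3: dependence on the input.}
Let $Q$ be another distribution on $\N$, and let $\theta',\nu',z'$ be the quantities that Algorithm~1 computes from it. Put
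\[
e_1=\max_\sigma\|c_\sigma(P)-c_\sigma(Q)\|,\qquad e_2=\max_\sigma\big|(\E_Q-\E_P)(\nu-\ell_\sigma^P)_+^2\big|.
\]
Then $|\ell_\sigma^P-\ell_\sigma^Q|\le4e_1$. For fixed $\theta$, the zero considered in Step~1 is monotone in the costs and commutes with adding a constant to all of them. So replacing $\ell^P$ by $\ell^Q$ moves the maximizer by at most $4e_1$, and
\[
\|\nabla\Psi_Q(\theta)-\nabla\Psi_P(\theta)\|_\infty\le8e_1+e_2/2.
\]
Strong convexity and the optimality of $\theta$ and $\theta'$ give
\[
\gamma\|\theta-\theta'\|_2^2\le\langle\nabla\Psi_Q(\theta)-\nabla\Psi_P(\theta),\,\theta-\theta'\rangle.
\]
Since $\theta-\theta'$ has at most $2G$ nonzero coordinates, we obtain $\|\theta-\theta'\|_1\le G(16e_1+e_2)/\gamma$.

Fix $x$, and assume by symmetry that $\nu(x)\le\nu'(x)$. Then for each $\sigma\in\Sigma$,
\[
z_\sigma(x)-z'_\sigma(x)\le|\theta_\sigma-\theta'_\sigma|+4e_1\theta_\sigma.
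\]
If $\nu(x)<1$, then $z_0(x)=0$. Otherwise $\nu(x)=\nu'(x)=1$, and the same bound holds for $|z_\sigma(x)-z_\sigma'(x)|$. In both cases, the total variation distance between $z(x)$ and $z'(x)$ is at most
\[
\|\theta-\theta'\|_1+8e_1/\tau\le24G(e_1+e_2)/\gamma.
\]
A tag is assigned differently only if it lies between two corresponding partial sums of $z(x)$ and $z'(x)$. There are at most $2G$ distinct such pairs, and the sums in each pair differ by at most the total variation distance. Matching clusters with the same index, we conclude that for every $x$ the two clusterings disagree on a set of tags of measure at most
\begin{equation}\label{eq:lip}
48\,G^2(e_1+e_2)/\gamma.
\end{equation}
This bounds their minimal matching distance under any distribution.

\paragraph{Step 4: stability.}
If $P$ and $Q$ are the empirical distributions of two samples that differ in one observation, then $e_1\le3/(\tau u)$ by \eqref{eq:mean}, and $e_2\le1/u$. If $Q$ is the empirical distribution of $u$ draws from $P$, then \eqref{eq:mean}, Theorem~\ref{thm:bern} with $b=1$ and a union bound give $\E(e_1+e_2)\le C_0\tau^{-1}\sqrt{\Lambda/u}$. By \eqref{eq:lip}, (b) and (c) hold with $L=C_0G^2\sqrt\Lambda/(\gamma\tau)$, which is at most polynomial in $dk/\varepsilon$. \qed

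\end{document}
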